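# Permutation and Sign Canonicalization Beyond Dimension One Always Has Exponentially Many Continuity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A canonicalized model evaluates a continuous base function $f$ on a chosen representative of the input's orbit. The model is continuous exactly when $f$ satisfies a list of equations $f(gx)=f(x)$, indexed by the group elements $g$ by which the representative can jump. We show that no choice of canonicalization makes this list short. If a finite group containing $(\mathbb Z/p)^m$, with $p$ prime, acts diagonally on $d\ge2$ copies of a faithful representation, then every canonicalization involves at least $2^{m/15}$ distinct group elements. For permutations of $n$ points in a fixed dimension $d\geq 2$, the optimum is $2^{\Theta(n)}$. Morton sorting attains this order, whereas lexicographic sorting involves all $n!$ permutations. For independent sign flips of $n$ vectors in $\mathbb R^d$, the optimum is $2^{\Theta(n)}$ for all $d\ge2$, and $2^{(1-o(1))n}$ when $d/n\to\infty$. We count group elements, not logically independent equations. On inputs with trivial stabilizer, this count determines, up to a square, how many fixed transformations are needed to restore continuity by weighted averaging.

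## 1 INTRODUCTION

Canonicalization is among the cheapest ways to build a symmetry into a model. Each input is replaced by a representative of its orbit, and an unconstrained base function is applied to the result (Kaba et al., 2023). For many group actions the representative cannot be chosen continuously (Dym et al., 2024).

The composite model may be continuous even when the representative is not. Tahmasebi and Jegelka (2025) characterized when this happens: the base function must agree on the two sides of every jump. They worked out these conditions for several standard schemes and found exponentially many of them, or a new invariance problem nearly as large as the original one.

Their analysis keeps the scheme fixed. It therefore leaves open whether the difficulty belongs to canonicalization itself or to a poor choice of representatives. A carefully designed or learned scheme might jump only by transpositions, or only by a few signs at a time. We rule this out.

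- **Permutation Invariance** (Section 5.1). For $n$ points in $\mathbb R^d$ with $d\ge2$, every scheme involves at least $2^{\lfloor n/2\rfloor/15}$ permutations, even on clouds of distinct points. The choice of scheme still matters: lexicographic sorting involves $n!$ permutations, and Morton sorting at most $2^{16dn}$.

- **Sign Invariance** (Section 5.2). For $n$ vectors in $\mathbb R^d$ with $d\ge2$, every scheme involves at least $2^{n/15}$ sign patterns. If $d/n\to\infty$, the bound rises to $2^{(1-o(1))n}$, which has the same exponent as the full group.

The proof turns a scheme with few jumps into an equivariant map to the clique complex of a graph of small degree. The group need not act freely on that complex, and the complex can have very large dimension, so Borsuk–Ulam arguments do not apply directly. We control dimension and stabilizers together.

Our contributions are the following.

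- We prove lower bounds for every canonicalization of a finite group acting on two or more copies of a faithful representation. They are exponential in the rank of any elementary abelian subgroup.
- We match them, up to the constant in the exponent, for point clouds in fixed dimension.
- We prove two topological results. One compresses a clique complex to logarithmic dimension while keeping stabilizers polynomial in the degree. The other shows that a torus admits no equivariant map to a complex whose dimension and stabilizers are both small.

## 2 RELATED WORK

The closest work is Tahmasebi and Jegelka (2025), whose continuity criterion defines the quantity studied here. Frame averaging was introduced by Puny et al. (2022). For distinct points in dimension $d\ge2$, Dym et al. (2024) show that unweighted continuity-preserving frames need all $n!$ permutations, while weighted frames need only $O(nd)$ per input. Our results show that weighted frames must still draw from an exponentially large pool, even after canonicalization. Tahmasebi and Weber (2025) prove lower bounds for averaging with weights that do not depend on the input. To our knowledge, no superpolynomial lower bound on the number of jumps was known for arbitrary canonicalizations of these actions.

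The order of Morton (1966) is used to serialize point clouds in practice (Wu et al., 2024). Sverdlov et al. (2026) study how the choice of canonicalization affects generalization.

The idea of bounding equivariant topological complexity by logarithms of combinatorial parameters comes from Frick et al. (2026); see also Zhang (2026). Those bounds concern free involutions and depend on the total numbers of vertices and facets. We need a bound in terms of the degree that allows stabilizers. Bounding homotopy dimension by a Morse index is classical (Milnor, 1963), and we use the equivariant theory of Wasserman (1969). Filtering chain complexes by the augmentation ideal goes back to Carlsson (1983); see also Avramov et al. (2010).

## 3 PROBLEM STATEMENT

### 3.1 Preliminaries

Let a finite group $G$ act orthogonally on a Euclidean space $\mathcal X$, and let $\mathcal X^\circ$ be the set of points with trivial stabilizer. A *canonicalization* is any map $\pi:\mathcal X\to\mathcal X$ with $\pi(x)\in Gx$ and $\pi(gx)=\pi(x)$. We do not assume measurability. Write $F=\pi(\mathcal X)$ and $F^\circ=F\cap\mathcal X^\circ$.

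Let $\Pi(x)\subseteq Gx$ be the set of all limits of $\pi(\xi_i)$ along sequences $\xi_i\to x$. Theorem 1 of Tahmasebi and Jegelka (2025) states that, for continuous $f$, the model $f\circ\pi$ is continuous if and only if

$$f(\hat x)=f(x)\qquad\text{for all }x\in F,\ \hat x\in\Pi(x).\tag{1}$$

### 3.2 Counting Continuity Constraints

**Definition 1** (Constraint number)**.** Let $\kappa(\pi)$ be the least size of a set $A=A^{-1}\subseteq G$ such that $\Pi(x)\subseteq Ax$ for all $x\in F$. Define $\kappa^\circ(\pi)$ in the same way, using only $x\in F^\circ$.

Thus $\kappa(\pi)$ counts the group elements needed to write down (1), and $\kappa^\circ(\pi)\le\kappa(\pi)\le|G|$.

**Example 1** (Sorting)**.** Sorting $n$ real numbers is continuous, so $\kappa=1$.

**Example 2** (Lexicographic sorting)**.** Let $d\ge2$, and let $x\in\mathbb R^{d\times n}$ have a zero first row and a strictly increasing second row. Small perturbations of the first row produce every ordering of the columns. Hence $\kappa^\circ=n!$.

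Some equations in (1) may follow from others. In Example 2, suitable equations for adjacent transpositions imply the rest. The constraint number has a second meaning that is unaffected by such implications.

**Definition 2** (Repair sets)**.** A set $A\subseteq G$ *repairs* $\pi$ if there are functions $w_g:F^\circ\to\mathbb R$, $g\in A$, summing to one, such that

$$Tf(x)=\sum_{g\in A}w_g(\pi(x))\,f(g\pi(x))$$

is continuous on $\mathcal X^\circ$ for every continuous $f:\mathcal X\to\mathbb R$.

**Proposition 1.** *If $\mathcal X^\circ\neq\emptyset$, the smallest set that repairs $\pi$ has size between $\sqrt{\kappa^\circ(\pi)}$ and $\kappa^\circ(\pi)$.*

Appendix A contains the proof. We can now state our question.

> How small can the constraint number be when the canonicalization may be chosen freely?

## 4 MAIN RESULTS

### 4.1 Lower Bounds for Every Scheme

**Theorem 1** (Unavoidable constraints)**.** *Let $V$ be a faithful orthogonal representation of a finite group $G$, and let $G$ act diagonally on $\mathcal X=V^d$. Suppose that $G$ has a subgroup $E\cong(\mathbb Z/p)^m$, with $p$ prime and $m\ge1$. Every canonicalization $\pi$ satisfies the following.*

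*(a) If $d\ge2$, then $\kappa^\circ(\pi)\ge2^{m/15}$.*

*(b) If $d\ge3$, then $\kappa^\circ(\pi)\ge|E|^{\,1-3\sqrt{\ln|E|/(d-2)}}$.*

Appendix B contains the proof.

**Remark 1.** Example 1 shows that $d\ge2$ is necessary. The proof of (a) applies to any orthogonal action for which the torus $\mathbb T^m$ of Section 4.3 admits an $E$-equivariant map to $\mathcal X^\circ$.

### 4.2 A Matching Scheme for Point Clouds

Fix an increasing homeomorphism $\mathbb R\to(0,1)$ and apply it to every coordinate. A *code* of a point in $\mathbb R^d$ is an infinite binary word obtained by interleaving binary expansions of its $d$ transformed coordinates. Its *standard code* uses the expansions that do not end in an infinite string of ones. *Morton sorting* arranges the columns of $x\in\mathbb R^{d\times n}$ in lexicographic order of their standard codes.

**Theorem 2** (Morton sorting)**.** *For all $n,d\ge1$, Morton sorting satisfies $\kappa\le2^{16dn}$ for the action of $S_n$ on $\mathbb R^{d\times n}$.*

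The proof, in Appendix C, also covers clouds with repeated points.

### 4.3 Dimension and Stabilizers

Theorem 1 rests on two topological results. Maps in this subsection are continuous. Each vertex of a graph is regarded as adjacent to itself, and its degree includes itself. The *clique complex* $\mathrm{Cl}(\Gamma)$ consists of the probability vectors on the vertices of $\Gamma$ whose supports are pairwise adjacent. In an *$E$-CW complex*, the group $E$ permutes the cells, and an element that preserves a cell fixes it pointwise.

For $0<\tau<1$, put

$$c(\tau)=\int_\tau^1\frac{u-\tau}{u(1+u)}\,du=\tau\ln\tau+(1+\tau)\ln\frac2{1+\tau}.$$

Then $c(\tau)\ge(1-\tau)^2/4$, and $c(1/7)>0.36>\frac12\ln2$.

**Theorem 3** (Equivariant compression)**.** *Let $\Gamma$ be a finite connected graph with at least two vertices and all degrees at most $D$. Let a finite group $E$ act on $\Gamma$, freely on its vertices. Suppose that $0<\tau<1$ and that the integer $k$ satisfies $k\,c(\tau)>2\ln D$. Then $\mathrm{Cl}(\Gamma)$ maps equivariantly to a finite $E$-CW complex of dimension at most $k$ whose stabilizers have order at most $D^{1/\tau}$.*

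Let $(\mathbb Z/p)^m$ act on $\mathbb T^m=(S^1)^m\subset\mathbb C^m$ by multiplying the coordinates by $p$-th roots of unity.

**Theorem 4** (Forced stabilizers)**.** *Let $E=(\mathbb Z/p)^m$ with $p$ prime, and let $Z$ be a finite $E$-CW complex of dimension at most $k$.*

*(a) If $\mathbb T^m$ maps equivariantly to $Z$, then some stabilizer in $Z$ has order at least $p^{m-2k}$.*

*(b) If a $k$-connected $E$-space maps equivariantly to $Z$, then $Z$ has a fixed point.*

These are proved in Appendices D and E. Part (b) is a short consequence of Borel's fixed point theorem.

## 5 EXAMPLES AND APPLICATIONS

### 5.1 Permutation Invariance

Take $V=\mathbb R^n$ and $G=S_n$. Disjoint transpositions generate $(\mathbb Z/2)^{\lfloor n/2\rfloor}$. For $n,d\ge2$, Theorems 1 and 2 give

$$2^{\lfloor n/2\rfloor/15}\le\min_\pi\kappa^\circ(\pi)\le\min_\pi\kappa(\pi)\le2^{16dn}.$$

For fixed $d$, the optimum is therefore $2^{\Theta(n)}$. By Proposition 1, so is the smallest repair set over all schemes. In contrast, repairing lexicographic sorting takes at least $\sqrt{n!}$ permutations.

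### 5.2 Sign Invariance

Take $V=\mathbb R^n$ and $G=E=\{\pm1\}^n$. Then $V^d$ is the space of $n$ vectors in $\mathbb R^d$, each defined up to sign. For $d\ge2$, every scheme satisfies $2^{n/15}\le\kappa^\circ\le\kappa\le2^n$. For $d\ge3$, it also satisfies

$$\kappa^\circ\ge2^{\,n-3n\sqrt{n/(d-2)}}.$$

This is $2^{(1-o(1))n}$ when $d/n\to\infty$. When $d/n^3\to\infty$, all but a vanishing fraction of the $2^n$ sign patterns occur as jumps of every scheme.

### 5.3 Weighted Graphs

Let $S_n$ act on symmetric $n\times n$ matrices, with $n\ge6$ and $m=\lfloor n/2\rfloor$. Choose noncollinear centers $b_1,\dots,b_m\in\mathbb C$ with distinct pairwise distances. For $z\in\mathbb T^m$, form the points $b_i\pm\epsilon z_i$, and add one fixed distant point if $n$ is odd. Their distance matrix depends equivariantly on $z$.

For small $\epsilon$, a permutation preserving this matrix extends to a planar isometry that permutes the centers. That isometry must fix every center, so it is the identity. By Remark 1, every canonicalization of real-weighted graphs on $n\geq6$ vertices has $\kappa^\circ\ge2^{\lfloor n/2\rfloor/15}$.

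## 6 CONCLUSION AND FUTURE DIRECTIONS

For permutations and signs in dimension at least two, no choice of representatives avoids exponentially many continuity constraints. For point clouds in fixed dimension, a good choice does reduce the count from factorial to exponential.

Several questions remain. We have not optimized the constants $1/15$ and $16$. Theorem 2 improves on $n!$ only when $d$ is at most a small multiple of $\log n$, and we do not know whether $2^{O(n)}$ is attainable uniformly in $d$. We also do not know whether the exponent for signs tends to one when $d\to\infty$ with $d\ll n$.

# Supplementary Materials

## A Proof of Proposition 1

Let $J=\{g:gx\in\Pi(x)\text{ for some }x\in F^\circ\}$. This set contains the identity $e$. Since the action on $\mathcal X^\circ$ is free, $\kappa^\circ(\pi)=|J\cup J^{-1}|$.

Let $\Gamma_\pi$ be the graph on $G$ in which $g\sim h$ when $g^{-1}h\in J\cup J^{-1}$. Every degree equals $\kappa^\circ(\pi)$, and $G$ acts on the graph by left multiplication.

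**Lemma 1.** *There is a continuous equivariant map $\alpha:\mathcal X^\circ\to\mathrm{Cl}(\Gamma_\pi)$ with $\alpha_e>0$ on $F^\circ$.*

*Proof.* Put $\rho_g(x)=\operatorname{dist}(x,gF^\circ)$ and

$$u_g(x)=\max\Big\{0,\ \min\big(\{1\}\cup\{\rho_h(x):h\not\sim g\}\big)-\rho_g(x)\Big\}.$$

These functions are continuous and satisfy $u_{hg}(hx)=u_g(x)$. If $g\not\sim h$, then $u_g(x)>0$ forces $\rho_g(x)<\rho_h(x)$. Thus $u_g(x)$ and $u_h(x)$ cannot both be positive.

Let $x\in F^\circ$ and suppose that $\rho_h(x)=0$. There are $\xi_i\in hF^\circ$ tending to $x$, and $\pi(\xi_i)=h^{-1}\xi_i\to h^{-1}x$. Hence $h\sim e$. It follows that $u_e(x)>0$. By equivariance, $\sum_gu_g>0$ on $\mathcal X^\circ$, and we take $\alpha_g=u_g/\sum_hu_h$. □

**Part 1 (Upper bound).** The function $\sum_g\alpha_g(x)f(g^{-1}x)$ is continuous and invariant on $\mathcal X^\circ$. At $x\in F^\circ$, only elements $g\sim e$ contribute. Thus $J\cup J^{-1}$ repairs $\pi$.

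**Part 2 (Lower bound).** Suppose that $A$ repairs $\pi$. Let $x\in F^\circ$, and let $\xi_i\to x$ with $\pi(\xi_i)\to\hat x$. Choose $g\in A$ with $w_g(x)\ne0$. Choose a continuous $f$ that equals one at $gx$ and vanishes near every other point of $Gx$. Then $Tf(x)\neq0$.

If $gx\notin A\hat x$, then $Tf(\xi_i)=0$ for large $i$, contradicting continuity. Therefore $\hat x\in A^{-1}Ax$. The set $A^{-1}A$ is symmetric, so $\kappa^\circ(\pi)\le|A|^2$. □

## B Proof of Theorem 1

Write $D=\kappa^\circ(\pi)$. Suppose that a connected $E$-space maps equivariantly to $\mathcal X^\circ$. By Lemma 1, it maps equivariantly to $\mathrm{Cl}(\Gamma)$ for a single component $\Gamma$ of $\Gamma_\pi$. This component is $E$-invariant, so it has at least two vertices and $D\ge2$.

**Part (a).** We first construct an equivariant map $\mathbb T^m\to\mathcal X^\circ$. Identify $V^2\subseteq V^d$ with $V\otimes\mathbb C$, and identify $E$ with the $p$-torsion subgroup of $\mathbb T^m$. Choose a basis $b_1,\dots,b_N$ of common eigenvectors of $E$. The character of $b_j$ is the restriction of a monomial $\chi_j$ on $\mathbb T^m$. Hence

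$$z\longmapsto\sum_{j=1}^N\epsilon^j\chi_j(z)\,b_j$$

is equivariant.

For each $g\ne e$ in $G$, faithfulness places the fixed space of $g$ in the kernel of a nonzero complex linear form $\ell$. In $\sum_j\epsilon^j\chi_j(z)\ell(b_j)$, the first nonzero term dominates for small $\epsilon$, uniformly in $z$. Since $G$ is finite, the image lies in $\mathcal X^\circ$ for small $\epsilon>0$.

Apply Theorem 3 with $\tau=1/7$ and $k=\lceil4\log_2D\rceil$. Theorem 4(a) gives $p^{m-2k}\le D^7$, and therefore

$$m\le2k+7\log_2D\le15\log_2D+2.\tag{2}$$

To remove the additive constant, consider the graph $\Gamma^j$ on $j$-tuples of vertices, with adjacency required in every coordinate. It is connected and has degrees $D^j$. Taking products of probability vectors gives an $E^j$-equivariant map $\mathbb T^{mj}\to\mathrm{Cl}(\Gamma^j)$. The argument for (2) now yields $mj\le15j\log_2D+2$. Let $j\to\infty$.

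**Part (b).** The space $\mathcal X^\circ$ is the complement of finitely many subspaces of codimension at least $d$. By general position, it is $(d-2)$-connected. Put $k=d-2$ and $\tau=1-3\sqrt{\ln|E|/k}$. We may assume that $\tau>0$ and $D\le|E|$, since otherwise the claim is immediate. Then

$$k\,c(\tau)\ge\tfrac94\ln|E|>2\ln D.$$

Theorems 3 and 4(b) give $|E|\le D^{1/\tau}$, as required. □

## C Proof of Theorem 2

Fix a coordinate $j\in\{1,\dots,d\}$, and call the positions congruent to $j$ modulo $d$ *marked*. Two codes are *twins* if they agree at the unmarked positions and read $u0111\cdots$ and $u1000\cdots$ at the marked ones, for some finite word $u$. Call the first *low* and the second *high*. Twins encode the same point, and each code has at most one twin.

**Lemma 2.** *For each $N$, there is a family of at most $24^N/8$ partial matchings of $\{1,\dots,N\}$ with the following property. If a set $S$ of $N$ codes is closed under taking twins and is numbered lexicographically, then its twin matching belongs to the family.*

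*Proof.* Split $S$ at the first position where its words do not all agree, and continue recursively. This gives an ordered full binary tree with $N$ leaves. Record whether each internal node splits at a marked position, and whether each leaf is low, high, or without a twin. There are at most $4^{N-1}2^{N-1}3^N=24^N/8$ records. We show that the record determines the matching.

For a node $v$, let $\mathrm{Lo}(v)$ be the ordered list of low words below $v$ whose twins are not below $v$. Define $\mathrm{Hi}(v)$ similarly. At the leaves, these lists are known. Twins first differ at a marked position, so at an unmarked node the lists of the two children are concatenated.

Suppose that $v$ splits at a marked position $t$, with children $v_0,v_1$. Let $w\in\mathrm{Lo}(v_0)$, and let $s$ be the first position where $w$ differs from its twin. All marked bits of $w$ after $s$ are ones, and $w_t=0$. Thus $t\le s$. If $t<s$, the twin would lie below $v_0$. Hence $s=t$, and the twin belongs to $\mathrm{Hi}(v_1)$. The symmetric argument shows that taking twins is a bijection from $\mathrm{Lo}(v_0)$ to $\mathrm{Hi}(v_1)$.

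Within each of these two lists, all words have the same marked bits. Their order is therefore decided by the unmarked bits, which twins share. So the bijection preserves order and is determined by the lists. Finally, $\mathrm{Lo}(v)=\mathrm{Lo}(v_1)$ and $\mathrm{Hi}(v)=\mathrm{Hi}(v_0)$. Working up the tree recovers the whole matching. □

Now let $x\in F$ and $\hat x\in\Pi(x)$. Choose $\xi_i\to x$ with $\pi(\xi_i)\to\hat x$. Pass to a subsequence along which a single permutation sorts every $\xi_i$, and the standard code of each column converges bitwise. The limiting words are codes of the columns of $x$, and weak lexicographic order is preserved under limits. Thus $\hat x$ is obtained by giving each column of $x$ one of its codes and sorting.

Change from the standard codes to these limiting codes one coordinate at a time, sorting after each change. This gives clouds $x=x^0,x^1,\dots,x^d=\hat x$. In step $j$, each code stays unchanged or becomes its twin for coordinate $j$.

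Let $S$ consist of the codes present before step $j$, together with their twins. Then $N=|S|\le2n$. Record $N$, the twin matching, and the multiplicities of the words of $S$ before and after the step. Each multiplicity vector has at most $\binom{n+N-1}{n}\le2^{3n}$ possible values.

The record determines the twin class at every position of $x^{j-1}$ and of $x^j$. Each class represents one point and occurs equally often in both clouds. For every possible record, fix a permutation of the positions that matches these classes. We obtain a set $B\subseteq S_n$, independent of $x$ and $j$, such that $x^j\in Bx^{j-1}$ and

$$|B|\le2^{6n}\sum_{N=1}^{2n}\frac{24^N}{8}\le\frac12\,2^{16n}.$$

Thus $\Pi(x)\subseteq B^dx$, where $B^d$ is the set of products of $d$ elements of $B$. Its union with its inverse has at most $2^{16dn}$ elements. □

## D Proof of Theorem 3

We map the clique complex into a space of reversible Markov chains on $\Gamma$. On that space we study a function combining entropy and spectral gap. Its superlevel set has small stabilizers, and its critical points have few ascending directions.

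**Part 1 (The function).** Let $\mathcal P$ be the set of symmetric matrices $P$, indexed by the vertices, with total sum one, positive entries for $u\sim v$, and zero entries otherwise. Put

$$\mu=P\mathbf 1,\qquad L=\operatorname{diag}(\mu)-P,\qquad C=\operatorname{diag}(\mu)-\mu\mu^{\mathsf T}.$$

Both $L$ and $C$ are symmetric and annihilate $\mathbf 1$. Inverses, determinants and traces below refer to their restrictions to $W=\mathbf 1^\perp$. On $W$, the matrix $C$ is positive definite.

Set $a=2\tau/(1+\tau)$, and define

$$\lambda(\gamma)=\frac{\gamma}{2-\gamma}-\tau,\qquad \psi(\gamma)=-\frac k2\int_\gamma^1\frac{\lambda(s)}s\,ds.$$

On $(a,1)$, the function $\lambda$ is positive, and $\psi$ is negative and increasing. The substitution $u=s/(2-s)$ gives $\psi(a)=-k\,c(\tau)/2$.

Let

$$\Omega=\{(P,\gamma)\in\mathcal P\times(a,1):M:=L-\gamma C\text{ is positive definite on }W\}.$$

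This is a bounded, open, $E$-invariant subset of an affine space. With $H$ denoting Shannon entropy in natural units, define

$$\Phi_0=H(P)-(1+\tau)H(\mu)+\psi(\gamma),$$

$$\mathcal B=\ln\det M+\sum_{u\sim v}\ln P_{uv}+\ln(1-\gamma),\qquad \Phi=\Phi_0+\eta\mathcal B.$$

These functions are smooth and invariant. The function $\Phi_0$ is bounded, and each summand of $\mathcal B$ is bounded above. We choose $\eta>0$ in Part 2.

Fix $\theta>0$ so small that $\ln D+4\theta<k\,c(\tau)/2$ and every integer below $\exp((\ln D+3\theta)/\tau)$ is at most $D^{1/\tau}$.

**Part 2 (Mapping the clique complex into $\Omega$).** Let $\mathsf A$ be the adjacency matrix of $\Gamma$, with ones on the diagonal. For $z\in\mathrm{Cl}(\Gamma)$ and $0<\epsilon<1/D$, put

$$w=(\mathrm{Id}-\epsilon\mathsf A)^{-1}z,\qquad P_{uv}=\frac{\mathsf A_{uv}w_uw_v}{w^{\mathsf T}\mathsf Aw}.$$

The Neumann series and connectedness show that $w$ is strictly positive, so $P\in\mathcal P$. All limits in this part are as $\epsilon\to0$, uniformly in $z$. We have $w\to z$ and $P\to zz^{\mathsf T}$.

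The matrix $S=\operatorname{diag}(\mu)^{-1/2}P\operatorname{diag}(\mu)^{-1/2}$ has entries

$$S_{uv}=\mathsf A_{uv}\sqrt{s_us_v},\qquad s_u=\frac{w_u}{(\mathsf Aw)_u}=\epsilon+\frac{z_u}{(\mathsf Aw)_u}.$$

Whenever $z_u>0$, the clique condition gives $(\mathsf Az)_u=1$. Consequently $s_u\to z_u$, and $S\to\sqrt z\sqrt z^{\,\mathsf T}$. The vector $\sqrt\mu$ is an eigenvector of $S$ with eigenvalue one, and all other eigenvalues tend to zero. It follows that, for each fixed $\gamma<1$, the matrix $L-\gamma C$ is positive definite on $W$ once $\epsilon$ is small. Moreover,

$$H(P)-(1+\tau)H(\mu)\longrightarrow(1-\tau)H(z)\ge0.$$

Choose $\gamma_1\in(a,1)$ with $\psi(\gamma_1)>-\theta/2$, and then choose $\epsilon$ small. The map $\iota(z)=(P,\gamma_1)$ is a continuous equivariant map into $\Omega$ with $\Phi_0\circ\iota>-\theta$. Its image is compact. We may therefore choose $\eta>0$ such that

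$$\Phi\circ\iota>-\theta,\qquad \eta\mathcal B<\theta\ \text{ on }\Omega.$$

**Part 3 (Compactness and stabilizers).** Let $K=\{\Phi\ge-2\theta\}$. The conditional entropy $H(P)-H(\mu)$ is at most $\ln D$. Since $\Phi_0>-3\theta$ on $K$, we obtain

$$\tau H(\mu)-\psi(\gamma)<\ln D+3\theta\qquad\text{on }K.\tag{3}$$

Both $\tau H(\mu)$ and $-\psi(\gamma)$ are nonnegative. In particular, $\psi(\gamma)>\psi(a)+\theta$, so $\gamma$ stays away from $a$. Also, $\mathcal B$ is bounded below on $K$, and hence so is each of its summands. Thus $\det M$, the entries $P_{uv}$ with $u\sim v$, and $1-\gamma$ stay away from zero. This proves that $K$ is compact.

If a subgroup $E'$ fixes a point of $K$, then $\mu$ is constant on its vertex orbits. These all have size $|E'|$, so $H(\mu)\ge\ln|E'|$. By (3) and the choice of $\theta$,

$$|E'|\le D^{1/\tau}.\tag{4}$$

**Part 4 (The Hessian).** We claim that, at every critical point of $\Phi$, the Hessian is negative definite on a subspace of codimension at most $k$.

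Keep $\gamma$ fixed and vary $P$ along a line $P+tQ$. Here $Q\ne0$ is symmetric, is supported on adjacent pairs, and has total sum zero. Put

$$\nu=Q\mathbf 1\in W,\qquad h_u=\nu_u/\mu_u,\qquad \sigma=\sum_u\nu_u^2/\mu_u.$$

Since $Ch=\nu$, we have $\sigma=h^{\mathsf T}Ch=\nu^{\mathsf T}C^{-1}\nu$. Symmetry of $Q$ and positivity of $M$ give

$$\sum_{u,v}Q_{uv}(h_u+h_v)=2\sigma,$$

$$\sum_{u,v}P_{uv}(h_u+h_v)^2=4\sigma-2h^{\mathsf T}Lh\le(4-2\gamma)\sigma.$$

By Cauchy–Schwarz, $\sum_{u\sim v}Q_{uv}^2/P_{uv}\ge2\sigma/(2-\gamma)$, where the sum is over ordered pairs. Writing primes for derivatives at $t=0$, we obtain

$$\Phi_0''=-\sum_{u\sim v}\frac{Q_{uv}^2}{P_{uv}}+(1+\tau)\sigma\le-\lambda(\gamma)\,\sigma.\tag{5}$$

The only term of $M$ that is not linear in $P$ is $\gamma\mu\mu^{\mathsf T}$. Thus $M''=2\gamma\nu\nu^{\mathsf T}$, and

$$(\ln\det M)''=\operatorname{tr}(M^{-1}M'')-\operatorname{tr}\big((M^{-1/2}M'M^{-1/2})^2\big)\le2\gamma\,\nu^{\mathsf T}M^{-1}\nu.\tag{6}$$

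The term $\sum\ln P_{uv}$ has strictly negative second derivative. Put

$$y=C^{-1/2}\nu,\qquad N=2\gamma\eta\,C^{1/2}M^{-1}C^{1/2}.$$

Then (5) and (6) give

$$\Phi''<y^{\mathsf T}Ny-\lambda(\gamma)\|y\|^2.\tag{7}$$

At a critical point, the equation $\partial_\gamma\Phi=0$ reads

$$\eta\operatorname{tr}(M^{-1}C)=\frac{k\lambda(\gamma)}{2\gamma}-\frac{\eta}{1-\gamma}.$$

Hence $\operatorname{tr}N<k\lambda(\gamma)$. As $N$ is positive definite, at most $k-1$ of its eigenvalues exceed $\lambda(\gamma)$. Requiring $y$ to be orthogonal to their eigenvectors imposes at most $k-1$ linear conditions on $Q$, and (7) then gives $\Phi''<0$. Keeping $\gamma$ fixed is one further condition. This proves the claim.

**Part 5 (Morse theory).** We use two results of Wasserman (1969), specialized to finite groups. First, invariant Morse functions are dense among smooth invariant functions on a closed $E$-manifold. Second, passing a critical orbit of index $q$ changes a compact sublevel set, up to equivariant homotopy, by attaching $E\times_{E'}\mathbb D$. Here $E'$ is the stabilizer of the critical point, and $\mathbb D$ is the unit disc of a $q$-dimensional representation of $E'$.

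Cut off $\Phi$ outside a neighborhood of $K$, and compactify the ambient affine space to a sphere. The density result gives an invariant Morse function $\tilde\Phi$ that is arbitrarily $C^2$-close to $\Phi$ on $K$. By compactness, we may arrange that $|\tilde\Phi-\Phi|<\theta/4$ on $K$, and that the conclusion of Part 4 holds at every critical point of $\tilde\Phi$ in $K$.

Choose a regular value $b\in(-7\theta/4,-5\theta/4)$, and let $Y=\{\omega\in K:\tilde\Phi(\omega)\ge b\}$. This is a compact invariant manifold with boundary, lying in the interior of $K$ and containing the image of $\iota$. Every critical point of $-\tilde\Phi$ in $Y$ has index at most $k$.

Triangulating the attached discs equivariantly and using cellular approximation (tom Dieck, 1987), we find that $Y$ is equivariantly homotopy equivalent to a finite $E$-CW complex $Z$ of dimension at most $k$. Since $Z$ maps equivariantly to $Y$, its stabilizers satisfy (4). The composite $\mathrm{Cl}(\Gamma)\to Y\to Z$ is the required map. □

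## E Proof of Theorem 4

All chains and cohomology have coefficients in $\mathbb F_p$.

**Part (a).** Let $R=\mathbb F_p[E]$, let $g_1,\dots,g_m$ be the standard generators of $E$, and put $t_i=g_i-1$. The $t_i$ generate the augmentation ideal $I$.

Divide each circle of $\mathbb T^m$ into $p$ equal arcs. The cellular chain complex of the product is the Koszul complex of $t_1,\dots,t_m$ over $R$. For an $R$-module $U$, we therefore have

$$\operatorname{Hom}_R(C_q(\mathbb T^m),U)=\Lambda^q(\mathbb F_p^m)\otimes U,$$

with coboundary $\delta(\omega\otimes u)=\sum_i(e_i\wedge\omega)\otimes t_iu$. Since each $t_i$ lies in $I$, there is a quotient complex

$$\mathcal K^q(U)=\Lambda^q(\mathbb F_p^m)\otimes U/I^{q+1}U.$$

This construction is additive and functorial in $U$.

**Lemma 3.** *If $E'\le E$ has index $p^s$ and $s>2q$, then $H^q\big(\mathcal K(\mathbb F_p[E/E'])\big)=0$.*

*Proof.* Let $U=\mathbb F_p[E/E']$. Filter the full Koszul complex by the subcomplexes whose degree-$i$ terms are $\Lambda^i\otimes I^{i+w}U$, for $w\in\mathbb Z$. Nonpositive powers of $I$ mean $R$. In the associated graded complex, $\Lambda^i\otimes I^jU/I^{j+1}U$ has *weight* $j-i$. The induced filtration of $\mathcal K(U)$ is finite, and its associated graded complex is the part of weight at most zero. It suffices to show that every graded cohomology class of degree $q$ has positive weight.

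The map $g\mapsto g-1$ is a linear isomorphism $E\to I/I^2$. Thus changing the basis of $E$ changes the graded Koszul complex only by an isomorphism. In a basis adapted to $E'$, the graded module is

$$\mathbb F_p[t_1,\dots,t_s]/(t_1^p,\dots,t_s^p),$$

and $t_{s+1},\dots,t_m$ act as zero.

The graded complex is now a tensor product of $m$ two-term complexes. Each of the first $s$ is multiplication by $t$ on $\mathbb F_p[t]/(t^p)$. Its cohomology has weight $p-1$ in degree zero and weight $-1$ in degree one. Each remaining factor has cohomology of weight $0$ in degree zero and weight $-1$ in degree one. By the Künneth formula, a class of degree $q$ has weight at least

$$(p-1)(s-q)-q\ge s-2q>0.\qquad\square$$

Suppose that every stabilizer in $Z$ has order less than $p^{m-2k}$. Each $C_q=C_q(Z)$ is then a direct sum of modules $\mathbb F_p[E/E']$ with index greater than $p^{2k}$. Lemma 3 gives

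$$H^q(\mathcal K(C_q))=0\qquad(0\le q\le k).\tag{8}$$

Make the equivariant map $\mathbb T^m\to Z$ cellular. Its chain map defines elements $\varphi_q\in\mathcal K^q(C_q)$ with $\delta\varphi_q=\partial\varphi_{q+1}$. Here $\partial$ is induced by the boundary map of $Z$ and commutes with $\delta$.

We construct $\beta_q\in\mathcal K^{q-1}(C_q)$ by downward induction so that

$$\varphi_q=\partial\beta_{q+1}+\delta\beta_q.$$

Take $\beta_q=0$ for $q>k$, where $C_q=0$. If the identity holds for $q+1$, then

$$\delta(\varphi_q-\partial\beta_{q+1})=\partial(\varphi_{q+1}-\delta\beta_{q+1})=\partial\partial\beta_{q+2}=0,$$

and (8) supplies $\beta_q$.

Since $\mathcal K^{-1}=0$, we reach $\varphi_0=\partial\beta_1$ in $C_0/IC_0$. The augmentation $C_0\to\mathbb F_p$ vanishes on $IC_0$ and on boundaries. But $\varphi_0$ is the class of a vertex, whose augmentation is one. This is a contradiction.

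**Part (b).** Let $\mathcal E$ be a contractible free $E$-CW complex. Its $(k+1)$-skeleton maps equivariantly to any $k$-connected $E$-space, and hence to $Z$. Make this map cellular. Because $C_q(Z)=0$ for $q>k$, its chain map extends by zero to an augmentation-preserving $R$-linear chain map $C_*(\mathcal E)\to C_*(Z)$.

The complex $C_*(\mathcal E)$ is a free resolution of $\mathbb F_p$. The chain map therefore induces a left inverse to the natural map

$$H^*(E)=\operatorname{Ext}^*_R(\mathbb F_p,\mathbb F_p)\longrightarrow\operatorname{Ext}^*_R(C_*(Z),\mathbb F_p)=H^*_E(Z).$$

Borel's theorem states that, for an elementary abelian $p$-group acting on a finite $E$-CW complex, this natural map is injective if and only if the action has a fixed point (Borel, 1960; tom Dieck, 1987, Section III.3). Hence $Z$ has a fixed point. □
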